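\documentclass[final,3p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{frontmatter}
\title{A short proof of phase retrieval from $4M-4$ measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An intensity measurement keeps the magnitude of a linear measurement and loses its phase.
Fickus, Mixon, Nelson and Wang showed that an explicit ensemble of $4M-4$ modulated discrete cosine functions nevertheless determines every signal in $\mathbb{C}^M$ up to a global phase factor.
Their proof rebuilds the signal entry by entry from two circular autocorrelations.
We give a short, self-contained proof that needs no induction: if two signals have the same measurements, we multiply their sum by their conjugated difference, as polynomials, and read off the leading coefficient.
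The argument also identifies every diagonal modulation for which the theorem holds, and it retains the reconstruction algorithm.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Fix $M\geq2$ and an ensemble $\Phi=\{\varphi_n\}_{n=1}^N\subseteq\mathbb{C}^M$.
The \textit{intensity measurements} of a signal $x\in\mathbb{C}^M$ are the numbers $\mathcal{A}(x):=\{|\langle x,\varphi_n\rangle|^2\}_{n=1}^N$, and \textit{phase retrieval} is the task of finding $x$ from them.
They do not change when $x$ is multiplied by a member of the unit circle $\mathbb{T}$, so we regard $\mathcal{A}$ as a mapping on $\mathbb{C}^M/\mathbb{T}$ and ask when it is injective.
This question comes up in diffractive imaging and quantum state tomography; see~\cite{Mixon} for a survey.

Much of the work on injectivity concerns the size $N=4M-4$, which was conjectured in~\cite{BCMN} to be the exact threshold.
The following results place this number in context:

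\begin{itemize}
\item Injectivity requires $N\geq4M-O(\log M)$~\cite{HMW}.
\item A generic ensemble of size $4M-4$ is injective~\cite{CEHV}.
\item Explicit injective ensembles of size $4M-4$ were found by Bodmann and Hammen~\cite{BH}, by Fickus, Mixon, Nelson and Wang~\cite{FMNW}, and by Philipp~\cite{Philipp}.
\item The conjectured lower bound is false, since $11$ vectors suffice in $\mathbb{C}^4$~\cite{Vinzant}.
Recent preprints show that $11$ is optimal there~\cite{HK} and that $19$ vectors suffice in $\mathbb{C}^6$~\cite{Kim}.
\end{itemize}

In Section~2, we reprove the main theorem of~\cite{FMNW} (Theorem~6 there), with the same ensemble and for every signal.
The original proof is the only earlier one we know.
It computes the entries of two circular autocorrelations, with cases according to the size and parity of the index, and then solves for the signal by a downward induction.
This gives injectivity from $4M-2$ measurements, two of which are removed by evaluating a $3\times3$ Fourier determinant.

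The closest related argument is due to Jaming~\cite{Jaming}, for Hermite functions, and was extended to other orthogonal polynomials by Carmeli, Heinosaari, Schultz and Toigo~\cite[proof of Proposition~4]{CHST}.
The statement of our Lemma~\ref{lem.key} is essentially theirs, and they too prove it by downward induction.
Here, we align the phases of two competing signals and pass to their sum and difference, after which one coefficient settles the matter.
Sums and differences are a standard tool in this subject~\cite{BCE,BCMN,WX}, and they have been combined with polynomial multiplication to design real quadratic measurements; see, for example,~\cite{Frick}.
To save the last two measurements, we use the two redundancies noticed in~\cite{FMNW}, with a subtraction in place of the determinant.
None of the cited results is assumed in our proofs.

The remaining sections are not needed for the main theorem.
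In Section~3, we apply the same lemma to other ensembles.
In particular, if any explicit ensemble of size $4M-4$ will do, then the lemma and a count of roots suffice.
This avoids the Cayley map and reflected roots of~\cite{BH}, as well as the differentiation and sign cases of~\cite{Philipp}.
In Section~4, we show how the proof yields the reconstruction algorithm of~\cite{FMNW}.

\section{Injectivity of the $4M-4$ cosine measurements}

We begin with an example that explains the method.
Identify $x=(a,b,c)\in\mathbb{C}^3$ with the polynomial $F_x(t)=a+bt+ct^2$ in a real variable $t$.
The coefficient of $t^2$ in $|F_x|^2$ is $|b|^2+2\operatorname{Re}(c\overline{a})$, and such expressions grow longer as the dimension increases.
However, to distinguish $x$ from $y=(a',b,c)$, we only need
\begin{equation*}
|F_x(t)|^2-|F_y(t)|^2=\operatorname{Re}\Big((a+a'+2bt+2ct^2)\,\overline{(a-a')}\Big).
\end{equation*}
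The right-hand side is the real part of a product, and the leading coefficient of a product is a single term in every dimension.
Taking the real part might erase this term, so we also measure a copy of the signal in which the term is rotated.

To this end, index vectors by $0,\ldots,M-1$, and call $E=\operatorname{diag}(\omega_0,\ldots,\omega_{M-1})$ \textit{admissible} if every $\omega_k$ lies in $\mathbb{T}$ and $\omega_j\overline{\omega_k}\notin\mathbb{R}$ whenever $j\neq k$.

\begin{lemma}
\label{lem.key}
Let $E$ be admissible, let $b_0,\ldots,b_{M-1}$ be real polynomials with $\deg b_p=p$, and write $F_x:=\sum_{p=0}^{M-1}x[p]b_p$.
If $|F_x|=|F_y|$ and $|F_{Ex}|=|F_{Ey}|$ on $[-1,1]$, then $x$ and $y$ agree up to a global phase factor.
\end{lemma}

\begin{proof}
We may assume that $x$ and $y$ are not both zero.
Let $j$ be the last index at which either is nonzero, and multiply each by a phase factor so that $x[j],y[j]\geq0$.
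Put $u:=x+y$ and $v:=x-y$, so that $u[j]>0$ and $v[j]\in\mathbb{R}$.
Suppose $v\neq0$, and let $k\leq j$ index its last nonzero entry.
The functions
\begin{equation*}
\operatorname{Re}(F_u\overline{F_v})=|F_x|^2-|F_y|^2,
\qquad
\operatorname{Re}(F_{Eu}\overline{F_{Ev}})=|F_{Ex}|^2-|F_{Ey}|^2
\end{equation*}
are polynomials in a real variable $t$ that vanish on $[-1,1]$, so their coefficients of $t^{j+k}$ are zero.
Dividing by $u[j]$ and by the leading coefficients of $b_j$ and $b_k$, all of which are real and nonzero, we get
\begin{equation*}
\operatorname{Re}\big(\overline{v[k]}\big)=0,
\qquad
\operatorname{Re}\big(\omega_j\overline{\omega_k}\,\overline{v[k]}\big)=0.
\end{equation*}
By the first equation, $v[k]$ is a nonzero purely imaginary number, and so $k\neq j$.
The second equation then makes $\omega_j\overline{\omega_k}$ real, contradicting admissibility.
Thus $v=0$.
\end{proof}

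To apply this to cosines, put $s:=2M-2$, $P:=2s+1=4M-3$ and $\theta_q:=2\pi q/P$, and define
\begin{equation*}
f_x(\theta):=\sum_{p=0}^{M-1}2x[p]\cos(p\theta)
=2x[0]+\sum_{p=1}^{M-1}x[p](e^{ip\theta}+e^{-ip\theta}),
\qquad
I_x:=|f_x|^2.
\end{equation*}
Since $2\cos(p\theta)$ is a real polynomial of degree $p$ in $\cos\theta$, Lemma~\ref{lem.key} says that $I_x$ and $I_{Ex}$ determine $x$ up to global phase whenever $E$ is admissible.

Both $I_x$ and $I_{Ex}$ are even functions of the form $g(\theta)=\sum_{r=-s}^{s}\hat{g}[r]e^{ir\theta}$.
For any such $g$, the orthogonality of the discrete Fourier basis over $\mathbb{Z}_P$ gives
\begin{equation}
\label{eq.dft}
P\hat{g}[r]
=\sum_{q=-s}^{s}g(\theta_q)e^{-ir\theta_q}
=g(0)+2\sum_{q=1}^{s}g(\theta_q)\cos(r\theta_q),
\qquad |r|\leq s.
\end{equation}
We will need just two coefficients of $I_x$, namely the constant one and the top one:
\begin{equation}
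\label{eq.ends}
\hat{I}_x[0]=4|x[0]|^2+2\sum_{p=1}^{M-1}|x[p]|^2,
\qquad
\hat{I}_x[s]=|x[M-1]|^2.
\end{equation}
Neither changes when $x$ is replaced by $Ex$, and this is why two measurements can be spared:

\begin{theorem}[Fickus, Mixon, Nelson and Wang~\cite{FMNW}]
\label{thm.main}
For $p=0,\ldots,M-1$, put $c_q[p]:=2\cos(\frac{2\pi pq}{4M-3})$ and $\omega_p:=e^{2\pi ip/(2M-1)}$, and take $E:=\operatorname{diag}(\omega_0,\ldots,\omega_{M-1})$.
Then the ensemble
\begin{equation*}
\Phi=\{c_q\}_{q=0}^{2M-2}\cup\{E^*c_q\}_{q=1}^{2M-3}
\end{equation*}
yields an injective mapping $\mathcal{A}\colon\mathbb{C}^M/\mathbb{T}\rightarrow\mathbb{R}^{4M-4}$.
\end{theorem}

\begin{proof}
For $j\neq k$, the number $\omega_j\overline{\omega_k}$ is a root of unity of odd order other than $1$, and so $E$ is admissible.
Suppose $\mathcal{A}(x)=\mathcal{A}(y)$.
By Lemma~\ref{lem.key}, it is enough to show that $g:=I_x-I_y$ and $h:=I_{Ex}-I_{Ey}$ are zero.

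Since $|\langle x,c_q\rangle|^2=I_x(\theta_q)$ and $|\langle x,E^*c_q\rangle|^2=I_{Ex}(\theta_q)$, we know that $g$ vanishes at $\theta_0,\ldots,\theta_s$ and that $h$ vanishes at $\theta_1,\ldots,\theta_{s-1}$.
Hence \eqref{eq.dft} gives $g=0$ and
\begin{equation}
\label{eq.h}
P\hat{h}[r]=h(0)+2h(\theta_s)\cos(r\theta_s),
\qquad |r|\leq s.
\end{equation}
By \eqref{eq.ends}, we have $\hat{h}[r]=\hat{g}[r]=0$ for $r=0$ and $r=s$.
Subtracting these two instances of \eqref{eq.h} leaves
\begin{equation*}
h(\theta_s)\big(1-\cos(2\pi s^2/P)\big)=0.
\end{equation*}
The second factor is nonzero because $P=2s+1>1$ is relatively prime to $s$.
Thus $h(\theta_s)=0$, and now \eqref{eq.h} says that every $\hat{h}[r]$ equals $\hat{h}[0]=0$.
\end{proof}

\section{Other injective ensembles}

Lemma~\ref{lem.key} leaves us free to choose the polynomials $b_p$.
If we choose monomials, then no Fourier analysis is needed:

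\begin{theorem}
\label{thm.vandermonde}
Let $E$ be admissible and put $\psi_q:=(1,q,\ldots,q^{M-1})$.
Then $\{\psi_q\}_{q=0}^{2M-2}\cup\{E^*\psi_q\}_{q=1}^{2M-3}$ yields injective intensity measurements.
\end{theorem}

\begin{proof}
Take $b_p(t)=t^p$, and suppose $x$ and $y$ have the same measurements.
The real polynomial $g:=|F_x|^2-|F_y|^2$ has degree at most $2M-2$ and vanishes at $0,\ldots,2M-2$, so $g=0$.
The polynomial $h:=|F_{Ex}|^2-|F_{Ey}|^2$ has the same coefficients of $1$ and $t^{2M-2}$ as $g$, namely $|x[0]|^2-|y[0]|^2$ and $|x[M-1]|^2-|y[M-1]|^2$.
Therefore $h$ has degree at most $2M-3$ and vanishes at $0,\ldots,2M-3$.
Thus $h=0$, and Lemma~\ref{lem.key} applies.
\end{proof}

When $\omega_p=\omega^p$, this ensemble samples a polynomial along two lines through the origin.
That configuration goes back to Jaming~\cite{Jaming}, and Bodmann and Hammen~\cite{BH} reduce their construction to it.

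Returning to cosines, we next ask how much of the design in Theorem~\ref{thm.main} can be changed.
For any diagonal unitary $E$, applying \eqref{eq.dft} and \eqref{eq.ends} to $d:=I_{Ex}-I_x$ gives two linear relations among the intensities of a signal:
\begin{equation}
\label{eq.relations}
d(0)+2\sum_{q=1}^{s}d(\theta_q)=0,
\qquad
d(0)+2\sum_{q=1}^{s}d(\theta_q)\cos(s\theta_q)=0.
\end{equation}
These lead to the following characterization:

\begin{theorem}
\label{thm.general}
Let $E$ be a diagonal unitary matrix, and form $\Phi$ by deleting from $\{c_q\}_{q=0}^{2M-2}\cup\{E^*c_q\}_{q=0}^{2M-2}$ any two vectors with different indices $q_1\neq q_2$.
Then $\Phi$ yields injective intensity measurements if and only if $E$ is admissible.
\end{theorem}

\begin{proof}
($\Leftarrow$)
The measurements give $d(\theta_q)$ for every $q\in\{0,\ldots,s\}\setminus\{q_1,q_2\}$.
Hence \eqref{eq.relations} is a linear system for $d(\theta_{q_1})$ and $d(\theta_{q_2})$, and it is singular only if $\cos(s\theta_{q_1})=\cos(s\theta_{q_2})$.
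Since $s$ is invertible modulo $P$, this would force $q_1\equiv\pm q_2\bmod P$, which is impossible for distinct members of $\{0,\ldots,s\}$.
At each of $q_1$ and $q_2$, we therefore know one intensity and the difference of the two, so we know both.
Now \eqref{eq.dft} determines $I_x$ and $I_{Ex}$, and Lemma~\ref{lem.key} determines $x$ up to global phase.

($\Rightarrow$)
Suppose $\omega_j\overline{\omega_k}\in\mathbb{R}$ for some $j\neq k$, and let $\delta_j$ and $\delta_k$ be the corresponding standard basis vectors.
The signals $\delta_j\pm i\delta_k$ are linearly independent, yet both have intensity $c_q[j]^2+c_q[k]^2$ against each of $c_q$ and $E^*c_q$.
\end{proof}

\section{The reconstruction algorithm}

The proof in~\cite{FMNW} has the merit of supplying an algorithm.
We recover that algorithm by repeating the calculation in Lemma~\ref{lem.key}, with $y$ taken to be the part of $x$ that is already known.

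Let $j$ index the last nonzero entry of $x$, and suppose $j\geq1$.
Then $I_x$ has degree $2j$ and $\hat{I}_x[2j]=|x[j]|^2$, and we fix the global phase so that $x[j]>0$.
Given $k<j$, let $y$ agree with $x$ at indices above $k$ and be zero elsewhere.
The last nonzero entry of $u:=x+y$ is $u[j]=2x[j]$, while $v:=x-y$ vanishes above $k$ and has $v[k]=x[k]$.
Let $\lambda_k$ be the coefficient of $e^{ik\theta}$ in $2\cos(k\theta)$, so that $\lambda_0=2$ and $\lambda_k=1$ otherwise, and put $\eta:=\omega_j\overline{\omega_k}$.
Comparing coefficients of $e^{i(j+k)\theta}$ in $I_x-I_y=\operatorname{Re}(f_u\overline{f_v})$ and in $I_{Ex}-I_{Ey}=\operatorname{Re}(f_{Eu}\overline{f_{Ev}})$ gives
\begin{equation*}
\alpha:=\frac{\hat{I}_x[j+k]-\hat{I}_y[j+k]}{2\lambda_kx[j]}=\operatorname{Re}(x[k]),
\qquad
\beta:=\frac{\hat{I}_{Ex}[j+k]-\hat{I}_{Ey}[j+k]}{2\lambda_kx[j]}=\operatorname{Re}\big(\eta\,\overline{x[k]}\big).
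\end{equation*}
Since $\eta$ is not real, it follows that
\begin{equation}
\label{eq.step}
x[k]=\alpha+i\,\frac{\beta-\alpha\operatorname{Re}(\eta)}{\operatorname{Im}(\eta)}.
\end{equation}
For the ensemble of Theorem~\ref{thm.main}, the steps are as follows:

\medskip
\noindent
\textbf{Reconstruction procedure}
\begin{itemize}
\item Solve \eqref{eq.relations} for $d(0)$ and $d(\theta_s)$, which supplies the missing samples $I_{Ex}(0)$ and $I_{Ex}(\theta_s)$.
\item Compute $\hat{I}_x$ and $\hat{I}_{Ex}$ from \eqref{eq.dft}.
\item If $I_x$ is constant, return $(\frac{1}{2}\sqrt{I_x(0)},0,\ldots,0)$.
\item Otherwise, let $2j$ be the degree of $I_x$, set $x[j]:=(\hat{I}_x[2j])^{1/2}$, and set all later entries to zero.
\item Apply \eqref{eq.step} for $k=j-1,\ldots,0$.
\end{itemize}

Each coefficient of $I_y$ or $I_{Ey}$ is a sum of $O(M)$ products, so the procedure takes $O(M^2)$ arithmetic operations and one square root.
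It divides by $x[j]$, which may be small, and we make no claim about its behavior under noise.
This leaves a question that the leading-coefficient argument does not address: which admissible $E$, and which pair of deletions in Theorem~\ref{thm.general}, give the most stable measurements?

\begin{thebibliography}{99}

\bibitem{BCE}
R.~Balan, P.~Casazza, D.~Edidin,
On signal reconstruction without phase,
Appl.\ Comput.\ Harmon.\ Anal.\ 20 (2006) 345--356.

\bibitem{BCMN}
A.~S.~Bandeira, J.~Cahill, D.~G.~Mixon, A.~A.~Nelson,
Saving phase: Injectivity and stability for phase retrieval,
Appl.\ Comput.\ Harmon.\ Anal.\ 37 (2014) 106--125.

\bibitem{BH}
B.~G.~Bodmann, N.~Hammen,
Stable phase retrieval with low-redundancy frames,
arXiv:1302.5487.

\bibitem{CHST}
C.~Carmeli, T.~Heinosaari, J.~Schultz, A.~Toigo,
How many orthonormal bases are needed to distinguish all pure quantum states?,
arXiv:1504.01590.

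\bibitem{CEHV}
A.~Conca, D.~Edidin, M.~Hering, C.~Vinzant,
An algebraic characterization of injectivity in phase retrieval,
Appl.\ Comput.\ Harmon.\ Anal.\ 38 (2015) 346--356.

\bibitem{FMNW}
M.~Fickus, D.~G.~Mixon, A.~A.~Nelson, Y.~Wang,
Phase retrieval from very few measurements,
Linear Algebra Appl.\ 449 (2014) 475--499.
Theorem numbers refer to arXiv:1307.7176.

\bibitem{Frick}
F.~Frick,
Counterexamples to the Ramos conjecture for two hyperplanes,
arXiv:2609.26723.

\bibitem{HMW}
T.~Heinosaari, L.~Mazzarella, M.~M.~Wolf,
Quantum tomography under prior information,
Comm.\ Math.\ Phys.\ 318 (2013) 355--374.

\bibitem{HK}
M.~Huang, J.~Kim,
Phase retrieval in $\mathbb{C}^4$ requires exactly eleven measurements,
arXiv:2607.27719.

\bibitem{Jaming}
P.~Jaming,
Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order,
arXiv:1009.3418.

\bibitem{Kim}
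M.~Kim,
Nineteen vectors and a certificate of their phase-retrieval injectivity in $\mathbb{C}^6$,
arXiv:2608.06822.

\bibitem{Mixon}
D.~G.~Mixon,
Phase transitions in phase retrieval,
arXiv:1403.1458.

\bibitem{Philipp}
F.~Philipp,
Phase retrieval from $4N-4$ measurements,
arXiv:1403.4769.

\bibitem{Vinzant}
C.~Vinzant,
A small frame and a certificate of its injectivity,
arXiv:1502.04656.

\bibitem{WX}
Y.~Wang, Z.~Xu,
Generalized phase retrieval: Measurement number, matrix recovery and beyond,
Appl.\ Comput.\ Harmon.\ Anal.\ 47 (2019) 423--446.

\end{thebibliography}

\end{document}
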